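\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\hspace{.2cm}}

\title{The Cost of Envy-Freeness in Decentralized\\ Fixed Budget Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fixed budget game of Feldman, Lai and Zhang, $m$ users with linear utilities and equal budgets bid for $n$ machines, and each machine is shared in proportion to the bids. The worst envy-freeness of an equilibrium is $2\sqrt2-2\approx0.83$. We ask how far another sharing rule can improve this. We allow every \emph{local} rule: each machine sees only its own bids, treats users symmetrically, and gives each user a share that is nondecreasing and concave in her bid.

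Let $K=\min\{\ln n,\ln(1/\e)\}\ge4$. We construct local rules, which may leave capacity idle, whose pure Nash equilibria always exist, have envy-freeness at least $1-\e$, and lose a factor $O(K)$ in Nash welfare. This includes exact envy-freeness, $\e=0$. Our main result is that, for $n\ge m^2$ and $m\ge K^4$, every local rule with this envy guarantee loses a factor $\Omega(K/\ln^4K)$ in the worst case. Proportional sharing is known to lose at most a factor $2$.
\end{abstract}

\section{Introduction}

A market for a shared cluster is easiest to run when the machines need not coordinate. In the mechanism analyzed by Feldman, Lai and Zhang~\cite{flz}, each of $m$ users splits a fixed budget over $n$ machines, and each machine divides itself in proportion to the bids it receives. With linear utilities and equal budgets, every Nash equilibrium has efficiency $\Omega(1/\sqrt m)$, utility uniformity at least $1/m$, and envy-freeness at least $2\sqrt2-2$, and these bounds are tight~\cite{flz,zhang}. Br\^anzei, Gkatzelis and Mehta~\cite{bgm} later showed that every equilibrium also has at least half of the optimal Nash welfare, the geometric mean of the utilities.

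So a user may find her own bundle $17\%$ worse than that of someone with the same budget. This envy is not forced by any conflict with Nash welfare. The competitive equilibrium from equal incomes is envy-free and maximizes Nash welfare~\cite{eg,varian}. The envy arises because users anticipate their effect on prices. It is therefore natural to ask whether a different sharing rule can remove it while keeping the machines independent.

We answer this for \emph{local rules}, which are the symmetric per-machine rules in which a user's share is nondecreasing and concave in her bid. Concavity is what makes a best response a convex program. All results are worst-case statements about pure equilibria, for linear utilities and equal budgets.

\medskip\noindent$\bullet$ \textbf{Envy can be made arbitrarily small, or removed.}
For each $\e\in(0,1)$ we give a local rule with envy-freeness at least $1-\e$, utility uniformity at least $1/m$, efficiency $\Omega(1/\sqrt{m\ln(2/\e)})$, and Nash welfare loss $O(\ln(2/\e))$. Thus $0.83$ can be replaced by any constant below $1$ without changing the order of the other guarantees. A second rule is exactly envy-free and satisfies the same bounds with $\ln(n+1)$ in place of $\ln(2/\e)$. Both rules have an equilibrium in every game. Both use the values of $m$ and $n$ and may leave capacity idle.

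\medskip\noindent$\bullet$ \textbf{The logarithmic loss in Nash welfare is nearly optimal.}
Every local rule with envy-freeness at least $1-\e$ loses a factor $\Omega(L/\ln^4L)$, where $L=\min\{\ln(1/\e),\ln(n/m),m^{1/4}\}\ge2$. This is our main result. The rule may depend on $m$, $n$ and $\e$, may discard capacity, and need not be continuous in the competing bids. In particular, no family of local rules has both vanishing envy and bounded loss at all market sizes.

\medskip\noindent$\bullet$ \textbf{For smooth rules, exact envy-freeness also costs efficiency.}
If $n\ge m^2$, the best efficiency of an exactly envy-free, continuously differentiable local rule is $\Theta(1/m+1/\sqrt{m\ln n})$.

\medskip
Section~\ref{sec:model} defines local rules and the metrics. Section~\ref{sec:rules} gives the two constructions and Section~\ref{sec:lower} the lower bounds. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open questions. The two longer proofs are in the appendices.

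\section{The model}\label{sec:model}

\head{Users and Machines.}
We use the normalized infinite parallelism model of~\cite{flz}, with $m,n\ge2$. A \emph{game} is given by weights $w_{ij}\ge0$ with $\sum_jw_{ij}=1$ for every user $i$. A bundle $\vr_i=(r_{i1},\dots,r_{in})$ of machine shares gives her utility $U_i(\vr_i)=\sum_jw_{ij}r_{ij}$. She chooses bids $x_{ij}\ge0$ with $\sum_jx_{ij}=1$. A \emph{profile} lists the bids of all users. It is an \emph{equilibrium} if no user gains by changing her own bids.

\head{Local Rules.}
When discussing a single machine we drop its index, write $x=(x_1,\dots,x_m)$ for the bids on it, and put $Y=\sum_ix_i$. A \emph{local rule} is a Borel function $f:[0,1]^m\to[0,1]^m$ such that
\begin{enumerate}
\itemsep=0pt
\item $\sum_if_i(x)\le1$;
\item permuting the bids permutes the shares in the same way;
\item $f_i$ is nondecreasing and concave in $x_i$.
\end{enumerate}
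Every machine applies $f$, so $r_{ij}=f_i(x_{1j},\dots,x_{mj})$. The rule may depend on $m$ and $n$, but not on the weights. Proportional sharing is the rule $f_i=x_i/Y$, with $f(0)=0$.

For $0<x_i<1$, the \emph{slope} $d_i(x)$ is the right derivative of $f_i$ in $x_i$. By monotonicity and concavity,
\begin{equation}\label{eq:conc}
0\le d_i(x)\le f_i(x)/x_i,\qquad f_i(t,x_{-i})\le f_i(x)+(t-x_i)\,d_i(x).
\end{equation}
A \emph{$k$-tie at $s$} is a bid vector with $k$ entries equal to $s>0$ and all others zero. Its share and slope are those of a positive bidder. Its share is at most $1/k$.

\head{Efficiency and Fairness.}
Each metric is the worst value over all games with the given $m$ and $n$ and over all their equilibria.
\begin{itemize}
\itemsep=0pt
\item The \emph{efficiency} $\pi(f)$ is the infimum of $\sum_iU_i(\vr_i)/U^*$, where $U^*$ is the largest total utility of any allocation.
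\item The \emph{utility uniformity} $\tau(f)$ is the infimum of $\min_iU_i(\vr_i)/\max_iU_i(\vr_i)$.
\item The \emph{envy-freeness} $\rho(f)$ is the largest $\rho\le1$ such that $U_i(\vr_i)\ge\rho\,U_i(\vr_l)$ always holds for all users $i,l$.
\item The \emph{Nash welfare} of an allocation is $(\prod_iU_i(\vr_i))^{1/m}$. The \emph{Nash welfare loss} $\nu(f)$ is the supremum of the optimal Nash welfare divided by that of the equilibrium.
\end{itemize}

\section{Rules with Little or No Envy}\label{sec:rules}

Both constructions rest on two inequalities about a single machine. The first says that a user's tangent line, evaluated at another user's bid, lies above that user's share up to a small error. The second compares the rule with proportional sharing. Throughout, $y=m/n$.

\begin{lemma}\label{lem:cert}
Let $g$ be a continuous local rule with $g_i$ differentiable in $x_i$. Suppose that for all $x,i,l$,
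\begin{align}
g_l(x)-g_i(x)&\le(x_l-x_i)\,\partial_ig_i(x)+\e g_i(x),\label{eq:tangent}\\
g_i(x)&\ge\frac{x_i}{\Lambda(y+Y)}.\label{eq:floor}
\end{align}
Then the rule $f_i=\frac2{3m}+\frac13g_i$ has an equilibrium in every game, and
\begin{equation}\label{eq:bounds}
\rho(f)\ge1-\e,\qquad\tau(f)\ge\frac1m,\qquad\nu(f)\le9\Lambda,\qquad
\pi(f)\ge\max\Big\{\frac2{3m},\frac1{2\sqrt{m\Lambda}}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The strategy sets are compact and convex, and the payoffs are continuous and concave in a user's own bids. So an equilibrium exists by Rosen's theorem~\cite{rosen}. Fix any equilibrium.

User $i$ does not gain by moving her bids toward those of user $l$. Hence $\sum_jw_{ij}(x_{lj}-x_{ij})\partial_ig_i\le0$, where the derivative is taken on machine $j$. Summing~\eqref{eq:tangent} with weights $w_{ij}$ gives $U_i(\vr_l)\le(1+\e)U_i(\vr_i)$, so $\rho(f)\ge1-\e$. All utilities lie in $[\frac2{3m},\frac2{3m}+\frac13]$, so $\tau(f)\ge2/(m+2)\ge1/m$.

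For welfare we use a deviation argument in the style of~\cite{bgm}. Let $\vr^*$ be any allocation. Put $u_i=U_i(\vr_i^*)\le1$, $p_j=y+\sum_ix_{ij}$ and $C_i=\sum_jr^*_{ij}p_j$. Then $\sum_i(1+C_i)\le3m$. If $C_i>0$, user $i$ can bid $r^*_{ij}p_j/C_i$ on each machine $j$, and by~\eqref{eq:floor} her $g$-share is then at least $r^*_{ij}/(\Lambda(1+C_i))$. Therefore
\[
U_i(\vr_i)\ge\frac2{3m}+\frac{u_i}{3\Lambda(1+C_i)},
\]
which also holds if $C_i=0$. The arithmetic mean of the ratios $u_i/U_i(\vr_i)$ is thus at most $9\Lambda$, and so is their geometric mean. If $\vr^*$ maximizes total utility, the Cauchy--Schwarz inequality gives
\[
\sum_iU_i(\vr_i)\ge\frac23+\frac{(\sum_i\sqrt{u_i})^2}{9m\Lambda}\ge\frac23+\frac{(U^*)^2}{9m\Lambda}\ge\frac{U^*}{2\sqrt{m\Lambda}}.
\]
The bound $2/(3m)$ follows from $U^*\le m$.
\end{proof}

\subsection{The Serial Rule}

The first rule applies the serial formula of Moulin and Shenker~\cite{ms} on each machine, and releases capacity logarithmically in the total bid. Let $\Lambda=\ln(n+1)$ and
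\[
g_i(x)=\Psi_x(x_i),\qquad\Psi_x(t)=\frac1\Lambda\int_0^t\frac{ds}{y+\sum_l\min(x_l,s)}.
\]
The derivative of the denominator in $s$ is the number of bids above $s$. Hence $\sum_ig_i=\ln(1+Y/y)/\Lambda\le1$.

For $s\le x_i$ the integrand does not depend on $x_i$, and it decreases in $s$. So $g_i$ is increasing and concave in $x_i$, and $\partial_ig_i=\Psi_x'(x_i)$. Concavity of $\Psi_x$ now gives~\eqref{eq:tangent} with $\e=0$. The denominator is at most $y+Y$, which gives~\eqref{eq:floor}. We have proved the following.

\begin{theorem}\label{thm:serial}
There is a local rule that has an equilibrium in every game and satisfies~\eqref{eq:bounds} with $\e=0$ and $\Lambda=\ln(n+1)$.
\end{theorem}

\subsection{The Harmonic Rule}

A little envy lets us remove the dependence of the loss on $n$. Proportional sharing can be written as $(1+\sum_{l\ne i}x_l/x_i)^{-1}$. We keep this form but pass each ratio of bids through a concave function. The function bends by the same amount at each of about $\ln(1/\e)$ scales just below a tie. For $0<\e<1$, let $\theta=\e/10$, $\Lambda=1+8\ln(1+1/\theta)$, and
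\begin{equation}\label{eq:harm}
q(u)=\frac1\Lambda\int_0^u\Big(1+8\ln\Big(1+\frac{(1-t)_+}{\theta}\Big)\Big)dt,\qquad
g_i(x)=\Big(2+\frac y{x_i}+\sum_{l\ne i}\frac1{q(x_i/x_l)}\Big)^{-1}.
\end{equation}
Terms with $x_l=0$ are omitted, and $g_i=0$ if $x_i=0$.

\begin{theorem}\label{thm:harm}
For every $0<\e<1$ there is a local rule that has an equilibrium in every game and satisfies~\eqref{eq:bounds} with $\Lambda=1+8\ln(1+10/\e)$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:harm} checks that~\eqref{eq:harm} meets the hypotheses of Lemma~\ref{lem:cert}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

As in~\cite{jt,cv}, we choose the bids first and then choose weights that make them an equilibrium.

\begin{lemma}\label{lem:rat}
Fix a local rule and a profile. Give each user weights in one of the following ways, with weight zero wherever she does not bid.
\begin{enumerate}
\itemsep=0pt
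\item If she bids on only one machine, put weight $1$ on it.
\item If her slope is zero on some machine on which she bids, put weight $1$ on one such machine.
\item Otherwise, make her weights proportional to the reciprocals of her slopes.
\end{enumerate}
Then the profile is an equilibrium. Users with equal bids can be given equal weights.
\end{lemma}

\begin{proof}
In the first two cases she already has the largest share she can get of the only machine she values. In the third, \eqref{eq:conc} bounds her gain from a deviation by a positive multiple of the change in her total bid on the machines she values. That change is at most zero. The last claim follows from symmetry.
\end{proof}

Suppose that $\rho(f)\ge1-\e$. Placing $x$ on one machine and all remaining money on another, we obtain
\begin{equation}\label{eq:zero}
d_i(x)=0\quad\Longrightarrow\quad f_l(x)-f_i(x)\le\e\ \text{ for all }l.
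\end{equation}
When slopes are positive, envy-freeness links the behavior of the rule at different bid vectors.

\begin{lemma}\label{lem:exch}
Let $\rho(f)\ge1-\e$, $k\ge2$ and $M+N+1\le n$. Suppose that the $k$-tie at each $b\in[\frac1{2N},\frac1N]$ has slope at least $1/(Wkb)$. Let $x^1,\dots,x^M$ be bid vectors in which
\begin{itemize}
\itemsep=0pt
\item user $1$ always has a positive bid and a positive slope;
\item users $1$ and $2$ bid the same total;
\item every user bids at most $1/2$ in total, and at least $k-2$ users bid nothing.
\end{itemize}
Then
\[
\sum_{j=1}^M\frac{f_2(x^j)-f_1(x^j)-\e}{d_1(x^j)}\le\e W.
\]
\end{lemma}

\begin{proof}
Place the vectors on $M$ machines. Users $1$ and $2$ spread their remaining money evenly over $N$ further machines, where $k-2$ of the idle users match their bids. All money still unspent goes on one last machine. Apply Lemma~\ref{lem:rat}, and measure the utility of user $1$ in units in which her weights equal the reciprocals of her slopes.

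The $N$ ties contribute the same amount, at most $W$, to $U_1(\vr_1)$ and to $U_1(\vr_2)$. The claim now follows from $U_1(\vr_2)-U_1(\vr_1)\le\e U_1(\vr_2)$ and $f_2\le1$.
\end{proof}

\subsection{Smooth Rules}

We begin with the simplest case. Call a local rule \emph{smooth} if, for every $k$, it is continuously differentiable on $(0,1)^k\times\{0\}^{m-k}$. Proportional sharing is smooth. So is the serial rule, since for $l\ne i$ the derivative
\[
\partial_lg_i=-\frac1\Lambda\int_{\min(x_l,x_i)}^{x_i}\Big(y+\sum_h\min(x_h,s)\Big)^{-2}ds
\]
is continuous, as is $\partial_ig_i$.

\begin{theorem}\label{thm:smooth}
If $n\ge m^2$, every smooth local rule with $\rho(f)=1$ has $\pi(f)=O(1/m+1/\sqrt{m\ln n})$. The serial rule attains this order.
\end{theorem}

\begin{proof}
The second claim is Theorem~\ref{thm:serial}. For the first we may assume $m\ge8$. Put $h=\lfloor m/4\rfloor$, $I=[\frac1{n-1},\frac1m]$ and $\ell=\ln\frac{n-1}m\ge\frac13\ln n$. We claim that for some $k\in\{h+1,2h+1\}$ and $s\in I$, the slope $d$ of the $k$-tie at $s$ satisfies
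\begin{equation}\label{eq:flat-tie}
sd\le12/(m\ell).
\end{equation}

Suppose not. For each of the two values of $k$, let $G(s)\in[0,1/k]$ be the share in the $k$-tie at $s$. The mean value theorem in $\ln s$ gives an $s\in I$ with $|sG'(s)|\le1/(k\ell)\le4/(m\ell)$. At this tie write $\partial_2f_1=-\beta d$. Then $G'(s)=d\,(1-(k-1)\beta)$, so
\[
|1-(k-1)\beta|<1/3.
\]
Take these two ties, with parameters $\beta$ and $\beta'$. Raise the bid of user $2$ by $\delta$ in the first, and the bid of user $1$ by $\delta$ in the second. Lemma~\ref{lem:exch}, with $N=m$ and ties of size $h+1$, gives $(1+\beta)\delta-(1+\beta')\delta\le o(\delta)$. Exchanging the roles of the ties shows that $\beta=\beta'$. But then $1=2(1-h\beta)-(1-2h\beta)<1$. This proves the claim.

Fix a tie satisfying~\eqref{eq:flat-tie}. Let a crowd of $k-1\le m/2$ users bid $s$ on each of $N=\lfloor1/s\rfloor$ machines, where $m\le N\le n-1$. Assign to each of $Q=\lfloor\min\{m/2,\sqrt{m\ell}\}\rfloor$ other users her own set of $\lfloor N/Q\rfloor$ of these machines, and let her spread her budget evenly over them. All remaining money goes on one last machine. Apply Lemma~\ref{lem:rat}.

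Each of the $Q$ users bids at most $4Qs$ on a machine. By~\eqref{eq:conc} her utility is at most $4/m+48Q/(m\ell)$. The members of the crowd have equal weights, so their total utility is at most $1$. The same holds for the users who bid only on the last machine. Since $U^*\ge Q$,
\[
\pi(f)\le\frac2Q+\frac4m+\frac{48Q}{m\ell}=O\Big(\frac1m+\frac1{\sqrt{m\ell}}\Big).\qedhere
\]
\end{proof}

\subsection{General Rules}

The argument above uses derivatives at an exact tie. It says nothing about a rule with a kink there, or about any $\e>0$. Our main theorem covers both.

\begin{theorem}\label{thm:main}
Let $f$ be a local rule with $\rho(f)\ge1-\e$, where $0\le\e<1$. Let
\[
L=\min\{\ln(1/\e),\ \ln(n/m),\ m^{1/4}\},
\]
with $\ln(1/0)=\infty$. If $L\ge2$, then $\nu(f)=\Omega(L/\ln^4L)$, with an absolute implied constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and we outline it here. A rule with small loss must give a sizable slope to a user who faces a crowd of similar bids. Envy-freeness then forces a single constant $c$ such that, for sorted bids $x_1<\dots<x_k$ close to a tie,
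\[
c\,d_{i+1}\le\frac{f_{i+1}-f_i}{x_{i+1}-x_i}\le c\,d_i
\]
up to small errors. On the other hand, integration by parts over a suitable random bid vector shows that the $k$ slopes and the $k-1$ difference quotients have nearly the same expected sum. For a small crowd this forces $c$ to exceed $1$ by a definite amount. For a large crowd it forces $c$ to be smaller than that.

The difficulty is the error in the integration by parts, which has one term for each gap between bids. We correlate the logarithms of the gaps along a binary tree. Together with the near-monotonicity of the difference quotients, this makes the total error polylogarithmic in $k$.

If $n\ge m^2$, then $\ln(n/m)\ge\frac12\ln n$. Theorems~\ref{thm:serial}, \ref{thm:harm} and~\ref{thm:main} therefore combine as follows.

\begin{theorem}
Let $K=\min\{\ln n,\ln(1/\e)\}\ge4$, and suppose that $n\ge m^2$ and $m\ge K^4$. The best Nash welfare loss of a local rule with envy-freeness at least $1-\e$ is $\Omega(K/\ln^4K)$ and $O(K)$.
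\end{theorem}

\section{Related Work}\label{sec:related}

One line of work keeps proportional sharing fixed and studies its equilibria. The model and three of our four metrics come from Feldman, Lai and Zhang~\cite{flz}, and the constant $2\sqrt2-2$ is due to Zhang~\cite{zhang}. The mechanism is a form of the trading post game of Shapley and Shubik~\cite{ss}. Br\^anzei, Gkatzelis and Mehta~\cite{bgm} bound its Nash welfare loss by $2$, even for concave utilities. Wang and Mart\'inez~\cite{wm} trade efficiency against envy by reassigning budgets. We keep the budgets equal and vary the rule.

A second line optimizes the rule for a single resource when money has value to the users. Johari and Tsitsiklis~\cite{jt} prove efficiency $3/4$ for proportional sharing. Sanghavi and Hajek~\cite{sh} improve it to $7/8$ for two users with another rule. Caragiannis and Voudouris~\cite{cv} treat users with budgets. Lemma~\ref{lem:rat} adapts a device from these papers, which do not study envy across several resources.

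The serial formula is due to Moulin and Shenker~\cite{ms}, and the absence of envy at its equilibria for a single resource is well known; see Shenker~\cite{shenker}. Theorem~\ref{thm:serial} adds that this property survives when a budget couples the machines, and that a logarithmic capacity schedule gives welfare guarantees. The tree of correlated noise in Appendix~\ref{app:main} is borrowed from differentially private counting~\cite{dnpr,css}.

Centralized mechanisms, which collect whole preference vectors, fall outside our lower bounds. For example, the truthful mechanism of Cole, Gkatzelis and Goel~\cite{cgg} loses at most a factor $e$ in Nash welfare. Like our rules, it leaves some capacity unallocated. We know of no earlier lower bound on the cost of envy-free equilibria that holds for all local rules.

\section{Conclusions}\label{sec:concl}

The constant $2\sqrt2-2$ is specific to proportional sharing. Local rules can reach any envy-freeness up to and including $1$. In the range of market sizes stated above, the cost in Nash welfare is $\min\{\ln n,\ln(1/\e)\}$, up to the fourth power of the logarithm of this quantity.

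We have not closed that last gap. Our bound on efficiency is proved only for smooth, exactly envy-free rules, and a rule with kinks might do better. We also do not know whether our guarantees can be matched without idle capacity, or under finite parallelism.

\appendix

\section{Proof of Theorem~\ref{thm:harm}}\label{app:harm}

The function $q$ is increasing, concave and continuously differentiable. It has $q'(0)=1$, and $q'(u)=1/\Lambda$ for $u\ge1$. Since $q'$ is concave on $[0,1]$, we also have $q'(u)\ge1-u$ there.

Put $h(u)=u/q(u)\in[1,\Lambda]$, with $h(0)=1$, and $u_l=x_i/x_l$. Then
\[
g_i=\frac{x_i}{y+2x_i+\sum_{l\ne i}x_lh(u_l)},\qquad
\partial_ig_i=\frac{y+\sum_{l\ne i}x_lh(u_l)^2q'(u_l)}{\big(y+2x_i+\sum_{l\ne i}x_lh(u_l)\big)^2}.
\]
Both are continuous on $[0,1]^m$, because $y>0$ and $h,q'$ are bounded and continuous. The first formula gives $\sum_ig_i\le1$. As $\Lambda\ge2$, it also gives~\eqref{eq:floor}.

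The operation $a\oplus b=(1/a+1/b)^{-1}$ is increasing, jointly concave and homogeneous of degree one. The share $g_i$ is the $\oplus$-sum of $1/2$, $x_i/y$ and the terms $q(x_i/x_l)$. So it is increasing and concave in $x_i$, and $g$ is a local rule. It remains to prove~\eqref{eq:tangent}, which we reduce to an inequality in one variable.

\begin{lemma}\label{lem:pair}
Let $P(u)=\frac12\oplus q(u)=q(u)/(1+2q(u))$. For all $u>0$,
\[
P(1/u)-P(u)\le(1-u)P'(u)+\e P(u).
\]
\end{lemma}

\begin{proof}
If $u\ge1$, then $P(1/u)\le P(1)\le P(u)+(1-u)P'(u)$ by concavity.

If $u\le1/8$, then $uq'(u)\le q(u)\le u$ gives
\[
P(u)+(1-u)P'(u)\ge\frac{q(u)+(1-u)q'(u)}{(1+2q(u))^2}\ge\frac{q'(u)}{(1+2u)^2}\ge\frac78\cdot\frac{16}{25}>\frac12>P(1/u).
\]

If $1/8<u<1$, put $v=1-u$. Direct integration gives
\[
q(1/u)-q(1)=\frac v{u\Lambda}\le\frac{8v}\Lambda,\qquad
q(u)+vq'(u)-q(1)=\frac8\Lambda\Big(v-\theta\ln\Big(1+\frac v\theta\Big)\Big)\ge\frac{8v}\Lambda-\theta.
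\]
Hence $q(1/u)-q(u)\le vq'(u)+\theta$. Also $q(u)\ge q(1/8)\ge7/64$, so $\theta\le\e q(u)$. By concavity of $z/(1+2z)$,
\[
P(1/u)-P(u)\le\frac{vq'(u)+\e q(u)}{(1+2q(u))^2}\le vP'(u)+\e P(u).\qedhere
\]
\end{proof}

By continuity it suffices to prove~\eqref{eq:tangent} when all bids are positive and $i\ne l$. Let $u=x_i/x_l$. Let $B(t)$ be the $\oplus$-sum of $t/y$ and the terms $q(t/x_k)$ for $k\ne i,l$. Then $B$ is concave, $g_i=P(u)\oplus B(x_i)$, and $g_l=P(1/u)\oplus B(x_l)$.

Let $(\alpha,\beta)\ge0$ be the gradient of $\oplus$ at $(P(u),B(x_i))$. By homogeneity, $\alpha P(u)\le g_i$. By concavity and Lemma~\ref{lem:pair},
\begin{align*}
g_l-g_i&\le\alpha\big(P(1/u)-P(u)\big)+\beta\big(B(x_l)-B(x_i)\big)\\
&\le(x_l-x_i)\Big(\frac{\alpha P'(u)}{x_l}+\beta B'(x_i)\Big)+\e\alpha P(u)\le(x_l-x_i)\,\partial_ig_i+\e g_i.
\end{align*}
This is~\eqref{eq:tangent}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

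Since $\nu(f)\ge1$, we may assume that $L$ exceeds a large absolute constant. Let $T$ be the largest power of two with $6T\le L$. Then $n\ge me^{6T}$ and $m\ge T^4$. By increasing $\e$ we may assume $\e=e^{-6T}$. Put
\[
S=e^{-5T},\quad\delta_0=e^{-9T},\quad\delta_1=e^{-7T},\quad R=3\log_2T+1,\quad\kappa=\frac{12R^3}T,\quad\sigma=100\kappa.
\]
A \emph{cluster of size $k$}, for $k\in\{T,T^3\}$, is a bid vector with exactly $k$ positive entries, all in $[e^{-6T}/2,\,S]$ and within a factor $2$ of each other. A positive bidder $i$ in a cluster is \emph{flat} if
\[
f_i(x)\le2/k\quad\text{and}\quad x_id_i(x)\le\sigma/k.
\]
We first show that a flat bidder gives the theorem, and then that one exists.

\begin{lemma}\label{lem:bad}
If some cluster has a flat bidder, then $\nu(f)=\Omega(T/\ln^4T)$.
\end{lemma}

\begin{proof}
Let $t$ be her bid, and let $z$ consist of the other $k-1$ positive bids, each at most $2t$. Put $\gamma=1/\ln T$. Form $\lfloor\gamma m/k\rfloor\ge1$ disjoint groups of $k-1$ users. Each group bids $z$ on each of its own $\lfloor1/(2t)\rfloor$ machines. The number $N$ of machines used satisfies
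\[
m\le\frac{\gamma m}{8kt}\le N\le\frac{me^{6T}}k\le n-1.
\]
The groups put their remaining money on one last machine.

At least $(1-\gamma)m$ users are in no group. Assign to each of them her own set of $\lfloor N/m\rfloor$ of the $N$ machines, and let her spread her budget evenly over them. Each of her bids is at most $16kt/\gamma$. By symmetry and~\eqref{eq:conc}, each of her shares on these machines is at most $2/k+16\sigma/\gamma\le17\sigma/\gamma$. In the game given by Lemma~\ref{lem:rat}, her utility is therefore at most $17\sigma/\gamma$, while owning her machines would give her utility $1$.

Average the equilibrium allocation with the allocation that gives these users their machines. Every user keeps at least half of her utility, and every user outside the groups gets at least $1/2$. Put $A=\gamma/(17\sigma)$. Since $1\le A\le T$ and $T^\gamma=e$,
\[
\nu(f)\ge\tfrac12A^{1-\gamma}\ge\frac A{2e}=\Omega(T/\ln^4T).\qedhere
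\]
\end{proof}

\noindent\textbf{From now on, assume for a contradiction that no cluster has a flat bidder.}

Call a cluster of size $T$ \emph{balanced} if its positive bidders form two halves, with equal bids within each half. Ties of size $T$ are balanced. By symmetry, every share in a balanced cluster is at most $2/T$. Hence every positive bidder in it has
\begin{equation}\label{eq:bal}
d_i>\frac\sigma{Tx_i}\ge\frac\sigma{TS}.
\end{equation}
A \emph{pair with gap $\delta$} is a cluster $x$ together with two positive bidders $i,l$ such that $x_l-x_i=\delta\in[\delta_0,\delta_1]$.

\begin{lemma}\label{lem:c}
There is a real number $c$ such that every pair satisfies
\begin{equation}\label{eq:c}
c\,\delta\,d_l-\e\ \le\ f_l-f_i\ \le\ (c+32Te^{-T})\,\delta\,d_i+\e.
\end{equation}
\end{lemma}

\begin{proof}
Take a pair $(x,i,l)$ with gap $\delta$ and $d_i(x)>0$, and a pair $(x',i',l')$ with gap $\delta'$ and $d_{l'}(x')>0$. Pairs of both kinds exist by~\eqref{eq:bal}. Put
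\[
a=\frac{f_l(x)-f_i(x)-\e}{\delta\,d_i(x)},\qquad b=\frac{f_{l'}(x')-f_{i'}(x')+\e}{\delta'\,d_{l'}(x')}.
\]
We show that $a\le b+32Te^{-T}$.

Let $\Delta=\delta_0/(8S)=e^{-4T}/8$ and $M'=\lceil\Delta/\delta'\rceil$. Let $M$ be $M'\delta'/\delta$, rounded up if $a\ge0$ and down otherwise. Then
\[
M\delta a\ge M'\delta'a,\qquad r:=|M\delta-M'\delta'|\le\delta_1,\qquad M,M'\le\frac{\Delta+2\delta_1}{\delta_0}\le\frac1{5S}.
\]
Using only the first $T^3$ users, form the following list of bid vectors.
\begin{itemize}
\itemsep=0pt
\item Take $M$ copies of $x$, with user $1$ in the role of $i$ and user $2$ in the role of $l$.
\item Take $M'$ copies of $x'$, with user $1$ in the role of $l'$ and user $2$ in the role of $i'$.
\item Take one balanced cluster with bids $S-r$ and $S$. Place users $1$ and $2$ in it so that their totals over the whole list are equal.
\end{itemize}
There are at most $1/(2S)$ vectors, so nobody bids more than $1/2$ in total. By~\eqref{eq:bal} and $\sigma\ge1/T$, Lemma~\ref{lem:exch} applies with $k=T$, $N=\lceil1/S\rceil$ and $W=T$. It uses at most $2/S\le n$ machines.

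The balanced cluster contributes at least $-(2/T+\e)TS/\sigma\ge-3TS$ to the sum in that lemma. Therefore
\[
M'\delta'(a-b)\le M\delta a-M'\delta'b\le\e T+3TS\le4TS,
\]
and $a-b\le4TS/\Delta=32Te^{-T}$.

Let $c$ be the infimum of all values $b$, which is finite by what we just proved. Each inequality in~\eqref{eq:c} now holds when the slope appearing in it is positive. When that slope is zero, it follows from~\eqref{eq:zero}.
\end{proof}

We need a crude bound on $c$, in order to know that nearly equal bids get nearly equal shares.

\begin{lemma}\label{lem:csize}
$|c|\le T^3$.
\end{lemma}

\begin{proof}
Let $\delta=\delta_1$. In the cluster with $j$ bids equal to $s+\delta$ and $T-j$ bids equal to $s$, let $A_j$ be the share of a high bidder and $B_j$ the share of a low bidder. Let $G(s)$ be the share in the $T$-tie at $s$. Since $G(s)=B_0$ and $G(s+\delta)=A_T$,
\begin{equation}\label{eq:chain}
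\sum_{j=1}^{T-1}(A_j-B_j)=\sum_{j=0}^{T-1}(A_{j+1}-B_j)-\big(G(s+\delta)-G(s)\big).
\end{equation}
Average this over the first $\lfloor S/(2\delta)\rfloor$ terms of the progression $s=S/2,\ S/2+\delta,\dots$. Each $A_{j+1}-B_j$ is the gain of one user who raises her own bid by $\delta$, so it lies in $[0,2\delta/S]$ by~\eqref{eq:conc}. The last term telescopes, and its average is at most $4\delta/S$ in absolute value. So the average of the left side of~\eqref{eq:chain} is at most $3T\delta/S$ in absolute value.

Now apply~\eqref{eq:c} to every term on the left, and~\eqref{eq:bal} to the term $j=T/2$. If $c\ge0$, the left side is at least $c\delta\sigma/(TS)-T\e$. If $c\le-1$, it is at most $-|c|\delta\sigma/(2TS)+T\e$. As $\e\le\delta/S$, in both cases $|c|\le8T^2/\sigma\le T^3$.
\end{proof}

The next lemma supplies the distribution of the logarithms of the gaps.

\begin{lemma}\label{lem:tree}
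For $2\le k\le T^3$ there is a continuously differentiable probability density $p$ on $\mathbb R^{k-1}$, zero outside $[-T,T]^{k-1}$, such that
\[
\int\max_{1\le J<k}\Big|\sum_{i\le J}\partial_ip(u)\Big|\,du\le\kappa.
\]
\end{lemma}

\begin{proof}
Consider the dyadic subintervals of $\{1,\dots,T^3\}$. There are fewer than $2^R$ of them. Each index lies in exactly $R$ of them, and each prefix $\{1,\dots,J\}$ is a disjoint union of at most $R$ of them.

Give each dyadic interval $I$ an independent variable $Z_I$ with density $\psi(z)\propto(1-z^2)_+^{2R}$. For $i<k$ put
\[
u_i=\frac TR\sum_{I\ni i}Z_I\in[-T,T].
\]
Conditioning on the variables of the intervals that are not singletons shows that $u$ has a continuously differentiable density $p$.

Let $\zeta_I=\psi'(Z_I)/\psi(Z_I)$, so that $|\zeta_I|\le4R/(1-Z_I^2)$. Since $(1-z^2)^2\ge1-2z^2$,
\[
\E(1-Z_I^2)^{-R}=\frac{\int(1-z^2)_+^R\,dz}{\int(1-z^2)_+^{2R}\,dz}\le\frac{\int(1-z^2)_+^R\,dz}{\int(1-2z^2)_+^R\,dz}=\sqrt2.
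\]
Hence $\E\max_I|\zeta_I|\le(\sum_I\E|\zeta_I|^R)^{1/R}\le12R$.

Let $I\subseteq\{1,\dots,k-1\}$ be dyadic. Shifting $Z_I$ by $t$ shifts exactly the coordinates in $I$, each by $tT/R$. Differentiating the densities at $t=0$ gives, for every bounded measurable $\varphi$,
\[
\int\varphi\sum_{i\in I}\partial_ip\,du=\frac RT\,\E[\varphi(u)\zeta_I].
\]
Let $\varphi_J(u)$ be the sign of $\sum_{i\le J}\partial_ip(u)$ if $J$ is the first maximizer at $u$, and zero otherwise. Then $\sum_J|\varphi_J|\le1$. Splitting each prefix into dyadic intervals, the integral in the lemma equals
\[
\sum_J\int\varphi_J\sum_{i\le J}\partial_ip\,du\le\frac RT\cdot R\cdot\E\max_I|\zeta_I|\le\kappa.\qedhere
\]
\end{proof}

\head{A random cluster.}
Fix $k\in\{T,T^3\}$. Draw $u$ from $p$. Independently, draw $v\in[-6T,-5T]$ from the density $\chi(v)=(2/T)\sin^2(\pi v/T)$, which has $\int|\chi'|=4/T$. Define positive bids $x_1<\dots<x_k$ by
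\[
x_k=s=e^v,\qquad x_{i+1}-x_i=h_i=e^{-8T+u_i}\in[\delta_0,\delta_1],
\]
and let all other bids be zero. This is a cluster, because $x_1\ge s-T^3\delta_1\ge s/2$.

Every slope is at most $2e^{6T}$ by~\eqref{eq:conc}. Lemmas~\ref{lem:c} and~\ref{lem:csize} thus give $|f_{i+1}-f_i|=O(T^3e^{-T})$. The smallest of the $k$ shares is at most $1/k$, so all of them are at most $2/k$. Put
\[
D_i=ks\,d_i\quad(i\le k),\qquad\Gamma_i=ks\,\frac{f_{i+1}-f_i}{h_i}\quad(i<k).
\]
Since no bidder is flat, \eqref{eq:conc} and~\eqref{eq:c} give
\begin{equation}\label{eq:sand}
\sigma<D_i\le4,\qquad cD_{i+1}-\xi\le\Gamma_i\le cD_i+\xi,
\end{equation}
where $\xi=128Te^{-T}+T^3S\e/\delta_0$. Note that $k\xi\le1/T$.

\begin{lemma}\label{lem:id}
$\displaystyle\Big|\sum_{i=1}^k\E D_i-\sum_{i=1}^{k-1}\E\Gamma_i\Big|\le\frac8T+(12|c|+1)\kappa$.
\end{lemma}

\begin{proof}
Regard $\Phi=\chi(v)p(u)/\prod_ih_i$ as a function of $(x_1,\dots,x_k)$. It is continuously differentiable, with compact support in $\{0<x_1<\dots<x_k<1\}$. Each $f_i$ is bounded, Borel, and concave in $x_i$. So integrating by parts in $x_i$ alone gives
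\[
\int d_i\,\Phi\,dx=-\int f_i\,\partial_{x_i}\Phi\,dx.
\]
The change of variables from $x$ to $(s,h_1,\dots,h_{k-1})$ preserves volume. Under it, $\partial_{x_i}=\partial_{h_{i-1}}-\partial_{h_i}$ for $i<k$, with $\partial_{h_0}=0$, and $\partial_{x_k}=\partial_{h_{k-1}}+\partial_s$. Summing over $i$, we get
\[
\sum_{i=1}^k\int d_i\,\Phi\,dx=-\int f_k\,\partial_s\Phi\,dx-\sum_{i=1}^{k-1}\int(f_{i+1}-f_i)\,\partial_{h_i}\Phi\,dx.
\]
In the variables $(v,u)$ we have
\[
\Phi\,dx=s\chi p\,dv\,du,\qquad\partial_s\Phi\,dx=\chi'p\,dv\,du,\qquad\partial_{h_i}\Phi\,dx=\frac s{h_i}\chi\,(\partial_ip-p)\,dv\,du.
\]
Multiplying by $k$ therefore gives
\begin{equation}\label{eq:id}
\sum_{i=1}^k\E D_i-\sum_{i=1}^{k-1}\E\Gamma_i=-\int kf_k\,\chi'p\,dv\,du-\int\chi\sum_{i=1}^{k-1}\Gamma_i\,\partial_ip\,dv\,du.
\end{equation}
The first integral is at most $8/T$ in absolute value, because $kf_k\le2$.

For the second, \eqref{eq:sand} gives $\Gamma_{i+1}\le\Gamma_i+2\xi$ and $|\Gamma_i|\le4|c|+\xi$. Hence, at every point,
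\[
|\Gamma_{k-1}|+\sum_{i=1}^{k-2}|\Gamma_i-\Gamma_{i+1}|\le3(4|c|+\xi)+4k\xi\le12|c|+1.
\]
Summation by parts now gives $|\sum_i\Gamma_i\partial_ip|\le(12|c|+1)\max_J|\sum_{i\le J}\partial_ip|$. By Lemma~\ref{lem:tree}, the second integral in~\eqref{eq:id} is at most $(12|c|+1)\kappa$ in absolute value.
\end{proof}

The number $c$ is the same for both cluster sizes. There are two cases.

\begin{enumerate}
\item Suppose $c\le1+T^{-2}$, and take $k=T$. Lemma~\ref{lem:id} and $\Gamma_i\le cD_i+\xi$ give
\[
\E D_k+(1-c)\sum_{i<k}\E D_i\le\frac9T+(12|c|+1)\kappa\le(12|c|+2)\kappa.
\]
If $c\ge-2$, the left side is at least $\sigma-4/T\ge99\kappa$, and the right side is at most $26\kappa$. If $c<-2$, the left side is at least $|c|\sigma=100|c|\kappa$, and the right side is at most $13|c|\kappa$. Both are impossible.

\item Suppose $c>1+T^{-2}$, and take $k=T^3$. Lemma~\ref{lem:id} and $\Gamma_i\ge cD_{i+1}-\xi$ give
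\[
(c-1)\sum_{i\ge2}\E D_i\le\E D_1+\frac9T+(12c+1)\kappa\le6c.
\]
But $c-1\ge c/(2T^2)$, so the left side is at least $cT\sigma/4=300R^3c$. This is also impossible.
\end{enumerate}

Hence some cluster has a flat bidder. Since $T>L/12$, Lemma~\ref{lem:bad} gives $\nu(f)=\Omega(L/\ln^4L)$.\qed

\end{document}
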